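\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Bias Bound for the Joint Embedding of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The joint embedding of Wang, Arroyo, Vogelstein and Priebe fits common rank one matrices to a collection of graphs. Its main guarantee concerns the one-dimensional multiple random eigen graphs model: the estimated component approaches the minimizers of a population error, and these lie within an explicit distance of the truth. The original proof of the distance bound uses Lagrange multipliers, two lemmas on an auxiliary matrix, and the Davis--Kahan theorem. We prove it with one scalar variance computation and one application of the Cauchy--Schwarz inequality. The assumptions are the same and the conclusion is stronger, since the unknown minimizer no longer appears in the denominator of the bound. We also include a short proof of the convergence statement, and an example in which the new bound is attained up to a constant factor.
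\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{M}{any} data sets, such as brain networks recorded from several subjects, consist of multiple graphs on one set of vertices. Clustering or classifying these graphs calls for a small number of features per graph. Wang \textit{et al.} \cite{wang} obtain such features by the joint embedding, a least squares fit of shared rank one matrices. Their analysis assumes that graph $i$ has edge probability matrix $\lambda_i h_1h_1^T$. They show that the estimate of $h_1$ converges to the set of minimizers $h'$ of the population error \cite[Theorem 4.1]{wang}, and that, up to the sign of $h'$,
\begin{equation}\label{eq:old}
\|h'-h_1\|\leq \frac{2\,\EE(\lambda_i)}{\EE(\lambda_i^2)(h_1^Th')^2}
\end{equation}
\cite[Theorem 4.2]{wang}. The convergence follows from a standard argument, and the substance of the guarantee is \eqref{eq:old}. In this paper, we give a direct proof of a stronger inequality.

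The only earlier proof of \eqref{eq:old} known to us is the one in \cite{wang}, which has four steps. First, Lagrange multipliers show that $h'$ is an eigenvector of a matrix that itself depends on $h'$. Second, an argument by contradiction shows that it is the leading eigenvector. Third, the matrix is computed and compared with a multiple of $h_1h_1^T$. Finally, the Davis--Kahan theorem \cite{dk} is applied. The eigengap in the last step is $\EE(\lambda_i^2)(h_1^Th')^2$, so the bound says nothing when $h'$ is nearly orthogonal to $h_1$. Later work treats related questions. Nielsen and Witten \cite{nw} fit a variant of the model with orthogonal components. Weylandt and Michailidis \cite{wm} prove finite sample bounds for a related tensor decomposition, again by the Davis--Kahan theorem, under conditions on signal strength and initialization. Liu \textit{et al.} \cite{lww} study the bias that unequal noise variances cause in the eigenvectors of a single matrix.

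Our proof replaces all four steps by a comparison of the objective at $h'$ and at $h_1$. Such comparisons are a standard device. The closest uses we know are those of Vu and Lei \cite{vl}, who substitute one for the Davis--Kahan theorem in sparse principal component analysis, and of Montanari and Richard \cite{mr} in tensor estimation. The splitting of the objective into signal and noise already appears in the discussion in \cite[Section 4]{wang}. Our Cauchy--Schwarz step is the one in the usual proof of Le Cam's inequality between the total variation and Hellinger distances \cite[Lemma 2.3]{tsybakov}. What we add is the observation that the noise term is a weighted average of edge variances, to which that step applies directly. The proofs use no result from these works.

Section 2 recalls the model, and Section 3 recalls the estimator. Section 4 states the two theorems, and Section 5 applies them to two examples. Section 6 concludes, and the theorems are proved in Appendix A.

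\section{Setting}
All graphs are undirected and unweighted, may have loops, and share the vertex set $\{1,\dots,n\}$. We write $h[s]$ for an entry of a vector and $\bA[s,t]$ for an entry of a matrix. Vectors carry the Euclidean norm, and matrices carry the Frobenius norm and inner product. The symbol $\delta_{st}$ is $1$ if $s=t$ and $0$ otherwise, and $\sum_{s,t}$ runs over all ordered pairs. The following is the one-dimensional case of the model of \cite{wang}, which is the case covered by their two theorems.

\begin{definition}
Multiple Random Eigen Graphs (MREG). Let $h_1\in\mathbb{R}^n$ be a unit vector, and let $F$ be a distribution on $\{\lambda\in\mathbb{R}:\lambda h_1h_1^T\in[0,1]^{n\times n}\}$. We write
\[\{(\lambda_i,\bA_i)\}_{i=1}^m\sim \operatorname{MREG}(F,h_1)\]
if the pairs are independent and each is generated as follows. Draw $\lambda_i\sim F$ and put $\bP_i=\lambda_ih_1h_1^T$. Given $\lambda_i$, the symmetric matrix $\bA_i$ has independent entries
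\[\bA_i[s,t]\sim \operatorname{Bernoulli}(\bP_i[s,t]),\qquad s\leq t.\]
\end{definition}

Since $\lambda_i$ is the trace of $\bP_i$, it lies in $[0,n]$. If $\EE(\lambda_i^2)=0$, the graphs are almost surely empty and the right side of \eqref{eq:old} is undefined, so this case is excluded from the bias bound.

\section{Joint Embedding}
The estimator of \cite{wang} is defined by least squares.

\begin{definition}
Joint Embedding of Graphs (JE). A one-dimensional joint embedding of $\bA_1,\dots,\bA_m$ is any minimizer $(\hat\lambda_1,\dots,\hat\lambda_m,\hat h_1^m)$ of
\[\sum_{i=1}^m\|\bA_i-\ell_i hh^T\|^2\]
over real numbers $\ell_1,\dots,\ell_m$ and unit vectors $h$.
\end{definition}

For a unit vector $h$, the $i$th summand equals $\|\bA_i\|^2-2\ell_i\,h^T\bA_ih+\ell_i^2$. Its minimum over $\ell_i$ is
\begin{align*}
\rho(\bA_i,h)&=\|\bA_i-\langle\bA_i,hh^T\rangle hh^T\|^2\\
&=\|\bA_i\|^2-(h^T\bA_ih)^2 .
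\end{align*}
The population error is $D(h,h_1)=\EE(\rho(\bA_i,h))$. Let $\mathcal{M}$ be the set of its minimizers on the unit sphere, which is nonempty by compactness. Put
\[Q_m(h)=\frac1m\sum_{i=1}^m(h^T\bA_ih)^2,\qquad Q(h)=\EE\big((h^T\bA_ih)^2\big).\]
On the unit sphere, $\hat h_1^m$ then maximizes $Q_m$, and $\mathcal{M}$ is the set of maximizers of $Q$.

\section{Theoretical Results}
Throughout, the graphs follow $\operatorname{MREG}(F,h_1)$. The first theorem is the convergence statement of \cite{wang}. It reduces the limiting error of $\hat h_1^m$ to a question about $\mathcal{M}$.

\begin{theorem}\label{thm:conv}
With probability one, for every choice of the minimizers $\hat h_1^m$,
\[\min_{h'\in\mathcal{M}}\|\hat h_1^m-h'\|\rightarrow0\quad\text{as } m\rightarrow\infty .\]
\end{theorem}

The second theorem is the main result. Because $\mathcal{M}=-\mathcal{M}$, a sign must be fixed before $h'$ is compared with $h_1$. The sign ambiguity is discussed in \cite{wang}, and Section 5.1 shows that \eqref{eq:old} is false unless it is read up to sign.

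\begin{theorem}\label{thm:bias}
Suppose $\EE(\lambda_i^2)>0$, and let $\kappa=\min\{\EE(\lambda_i),\frac12\}$. Let $h'$ be any minimizer of $D(h,h_1)$, with its sign chosen so that $h_1^Th'\geq0$. Then
\begin{equation}\label{eq:new}
\|h'-h_1\|\leq\frac{\sqrt2\,\kappa}{\EE(\lambda_i^2)} .
\end{equation}
\end{theorem}

Theorem \ref{thm:bias} implies \eqref{eq:old}, since $\sqrt2\,\kappa\leq2\,\EE(\lambda_i)$ and $(h_1^Th')^2\leq1$. Wang \textit{et al.} suggest that the factor $(h_1^Th')^2$ could be controlled by concentration inequalities when the graphs are large and dense enough. Inequality \eqref{eq:new} removes it for every $n$ and every $F$. Together, the two theorems give, almost surely,
\[\limsup_{m\rightarrow\infty}\ \min_{\epsilon=\pm1}\|\epsilon\hat h_1^m-h_1\|\leq\frac{\sqrt2\,\kappa}{\EE(\lambda_i^2)}.\]

The idea of the proof is as follows. Let $c=h_1^Th'$. Moving from $h_1$ to $h'$ lowers the signal part of $Q$ by exactly $\EE(\lambda_i^2)(1-c^4)$, and raises the noise part by at most $\kappa\sqrt{1-c^4}$. At a maximizer the gain must cover the loss, and this bounds $1-c^4$.

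\section{Examples}
The examples illustrate Theorem \ref{thm:bias} and play no part in its proof. Both use formula \eqref{eq:Q} of the appendix and the weights $w_{st}$ defined there.

\subsection{Example 1: Erd\H{o}s--R\'enyi Graphs}
Let $h_1=[1,\dots,1]^T/\sqrt n$ and $\lambda_i=np$ with $0<p\leq1$. For $n=100$ and $p=0.5$, Wang \textit{et al.} report that \eqref{eq:old} confines $\|h'-h_1\|$ to $[0,0.04]\cup[1.28,1.52]$. Theorem \ref{thm:bias} gives $\|h'-h_1\|<0.0003$ and excludes the second interval.

In fact there is no bias in this model. The first term of \eqref{eq:Q} is maximal only at $\pm h_1$. The second term equals $p(1-p)(2-\sum_sh[s]^4)$, which is also maximal there. Hence $\mathcal{M}=\{h_1,-h_1\}$. With the numbers above, the minimizer $-h_1$ makes the left side of \eqref{eq:old} equal to $2$ and the right side equal to $0.04$. The choice of sign is therefore necessary.

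\subsection{Example 2: Two Blocks with Unequal Degrees}
Let $n=2k$, and let $\theta$ have $k$ entries equal to $1$ followed by $k$ entries equal to $\frac12$. Take $h_1=\theta/\|\theta\|$ and $\lambda_i=\lambda=\|\theta\|^2=5k/4$, so that $\bP_i=\theta\theta^T$. Theorem \ref{thm:bias} gives $\lambda^2\|h'-h_1\|\leq1/\sqrt2$. We show that
\begin{equation}\label{eq:sharp}
\lambda^2\|h'-h_1\|\rightarrow\tfrac{3}{20}\quad\text{as }k\rightarrow\infty .
\end{equation}

Put $c=h_1^Th'$, $r_s=\sum_tw_{st}h'[t]^2$ and $g[s]=r_sh'[s]$. The gradient of \eqref{eq:Q} at $h'$ is $4(\lambda^2c^3h_1+g)$, and it is parallel to $h'$. The components of $\lambda^2c^3h_1$ and $g$ orthogonal to $h'$ thus have equal norms, that is,
\[\lambda^4c^6(1-c^2)=\sum_sr_s^2h'[s]^2-\Big(\sum_sr_sh'[s]^2\Big)^2 .\]
The right side is the variance of $r_s$ when vertex $s$ has probability $h'[s]^2$. Since $\|h'-h_1\|\rightarrow0$, the probabilities of the two blocks tend to $\frac45$ and $\frac15$, and $\max_sh'[s]^2\rightarrow0$. For $s\neq t$, the weight $w_{st}$ is $0$ within the first block, $\frac12$ between the blocks, and $\frac38$ within the second. Hence $r_s$ tends uniformly to $\frac1{10}$ on the first block and to $\frac{19}{40}$ on the second. The variance tends to $\frac45\cdot\frac15\cdot(\frac38)^2=(\frac3{20})^2$. Now \eqref{eq:sharp} follows from $c\rightarrow1$ and $\|h'-h_1\|^2=2(1-c^2)/(1+c)$.

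In this example the bias has order $n^{-2}$, and \eqref{eq:new} is asymptotically within a factor of $5$ of it. The right side of \eqref{eq:old} has order $n^{-1}$.

\section{Conclusion}
The bias bound for the one-dimensional joint embedding follows from comparing two values of its objective. The argument needs no derivatives, eigenvectors or perturbation theory. It also yields a bound that depends only on the first two moments of the loadings. As in \cite{wang}, the results concern global minimizers of the one-dimensional problem, and we make no claim about embeddings of higher dimension.

\section*{Appendix A}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
This is the classical consistency argument, also followed in \cite{wang}, except that the ordinary strong law of large numbers is enough. The function $Q_m$ is a polynomial of degree at most four in $h$. Each of its finitely many coefficients is an average of $m$ bounded i.i.d.\ variables whose mean is the corresponding coefficient of $Q$. Almost surely all the coefficients converge, and then $Q_m\rightarrow Q$ uniformly on the unit sphere. On this event, suppose $\hat h_1^m\rightarrow h^*$ along a subsequence. Taking limits along it, for every unit vector $h$,
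\[Q(h^*)=\lim Q_m(\hat h_1^m)\geq\lim Q_m(h)=Q(h).\]
So every limit point of $\hat h_1^m$ lies in $\mathcal{M}$. The sphere is compact, so the distance from $\hat h_1^m$ to $\mathcal{M}$ tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Given $\lambda_i$, the variable
\[h^T\bA_ih=\sum_{s\leq t}(2-\delta_{st})\,h[s]h[t]\,\bA_i[s,t]\]
is a sum of independent terms and has mean $\lambda_i(h_1^Th)^2$. Adding its squared mean to its variance and averaging over $\lambda_i$ gives
\begin{equation}\label{eq:Q}
Q(h)=\EE(\lambda_i^2)(h_1^Th)^4+\sum_{s,t}w_{st}\,h[s]^2h[t]^2,
\end{equation}
where
\[w_{st}=(2-\delta_{st})\,\EE\big(\bP_i[s,t](1-\bP_i[s,t])\big).\]
We have $0\leq w_{st}\leq\kappa$, because $0\leq p(1-p)\leq\min\{p,\frac14\}$ for $p\in[0,1]$, and $(2-\delta_{st})h_1[s]h_1[t]\leq\|h_1\|^2=1$.

Let $c=h_1^Th'\in[0,1]$, $\bX=h'h'^T$ and $\bY=h_1h_1^T$. Then $\|\bX\|=\|\bY\|=1$ and $\|\bX\pm\bY\|^2=2\pm2c^2$. By \eqref{eq:Q}, the inequality $Q(h')\geq Q(h_1)$ is the first line of
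\begin{align*}
\EE(\lambda_i^2)(1-c^4)
&\leq\sum_{s,t}w_{st}\big(\bX[s,t]^2-\bY[s,t]^2\big)\\
&=\sum_{s,t}\big(w_{st}-\tfrac\kappa2\big)\big(\bX[s,t]^2-\bY[s,t]^2\big)\\
&\leq\tfrac\kappa2\,\|\bX-\bY\|\,\|\bX+\bY\|\\
&=\kappa\sqrt{1-c^4}.
\end{align*}
The second line uses $\|\bX\|=\|\bY\|$. The third uses $|w_{st}-\frac\kappa2|\leq\frac\kappa2$, the identity $x^2-y^2=(x-y)(x+y)$, and the Cauchy--Schwarz inequality. Hence $\sqrt{1-c^4}\leq\kappa/\EE(\lambda_i^2)$, which also holds trivially if $c=1$. Finally, $c^4\leq c$ gives
\[\|h'-h_1\|=\sqrt{2(1-c)}\leq\sqrt{2(1-c^4)}\leq\frac{\sqrt2\,\kappa}{\EE(\lambda_i^2)}.\qedhere\]
\end{proof}

\end{document}
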